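\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,amsfonts}
\usepackage{dsfont}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\nedge}{N_{\EE}}
\newcommand{\ncyc}{N_{\mathcal{C}}}
\newcommand{\eye}{\mathds{1}}
\newcommand{\PsiDC}{\Psi^{\rm DC}}
\newcommand{\seff}{s_{\rm eff}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Linear Test for Phase Locking Is Conservative in Volume\\ in Kuramoto Networks and Lossless Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase locking in oscillator networks and power grids is routinely assessed with a linear test. An injection vector is accepted if the DC approximation loads no edge beyond $\sin\gamma$, where $\gamma\le\pi/2$ is a phase difference limit common to all edges. The test can err in both directions, and we ask which error prevails. For the Kuramoto model on any connected network with positive couplings, we prove that the balanced injections that have a phase-cohesive state of zero winding fill at least as much volume as those accepted by the test, with equality only on trees. For an injection drawn uniformly from the former set, the maximal DC loading therefore stochastically dominates the true maximal loading. If degrees and coupling ratios are bounded and the number of independent cycles is proportional to the network size, an underestimate has exponentially small probability. Conversely, raising the threshold to $2\sin(\gamma/2)\,e^{\gamma^6/2000}$ reverses the volume inequality on every network, and no threshold below $2\sin(\gamma/2)$ does so. We also show that no winding vector serves a larger volume of injections than the zero vector.
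\end{abstract}

\maketitle

\section{Introduction}

Networks of coupled oscillators can lock to a common frequency when their coupling outweighs the differences between the units~\cite{dorfler2014survey}. In an electric power grid, the locked state carries the stationary flow of real power, and safe operation calls for a \emph{phase-cohesive} state, in which no edge has a phase difference above a limit $\gamma$~\cite{witthaut2022collective}. The governing equations are nonlinear, so they are often replaced by the linear (DC) approximation.

D\"orfler, Chertkov and Bullo~\cite{dorfler2013synchronization} proposed to accept an injection vector if the DC flow on every edge is at most $\sin\gamma$ times the coupling strength. They proved this test for trees and several other special cases, and they gave counterexamples on rings. For general networks they relied on Monte Carlo simulations. They conjectured that the exceptional parameters form a thin set, and that the correct threshold at $\gamma=\pi/2$ is always a constant close to one.

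Later work has produced conditions that are valid for each individual injection vector. One can lower the threshold by a network-dependent amount~\cite{jafarpour2018synchronization}, or bound the error of the approximation through a convex formulation~\cite{hartmann2024synchronized,neupane2026cycle}. Ba\v{c}i\'{c} \emph{et al.}~\cite{bacic2026linear} enclosed each nonlinear flow in an explicit interval computed from the DC solution, and tested these intervals on random injections. Such results do not say whether the approximation has a systematic \emph{bias}. Simulations suggest that it tends to err on the safe side~\cite{dorfler2013synchronization,chertkov2026gigawatts}, but the ordering of the two convex objectives does not order the maximal loadings~\cite{chertkov2026gigawatts}. In a separate line of research, Bronski and Ferguson bounded the volume of the phase-locking region by sums over spanning trees~\cite{bronski2018volume,ferguson2018asymmetric}, and inscribed and circumscribed polytopes were studied for the complete graph~\cite{bronski2020seminorms}. To our knowledge, the volumes of the linear and nonlinear regions have not been compared on general networks.

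Here, we ask whether the DC test accepts too many injections or too few. We consider lossless networks with a common limit $\gamma\le\pi/2$ and let the injections vary at all nodes. We prove that the accepted region never has more volume than the phase-cohesive region of zero winding, for any topology and any couplings (Theorem~\ref{thm:main}). On well-meshed networks with bounded degrees and coupling ratios, it is smaller by an exponential factor (Theorem~\ref{thm:gain}). The threshold that makes the two volumes equal always lies between $\sin\gamma$ and $1.008\cdot2\sin(\gamma/2)$. The lower end is attained, and the upper end cannot be lowered by more than $0.8\%$ (Theorem~\ref{thm:upper}). These results give rigorous volume versions of the two conjectures above. They do not imply that an accepted injection is usually feasible, and we show that this can fail.

\section{Background and Notation}

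We follow the notation of Ref.~\cite{bacic2026linear}. The network is a connected simple graph with node set $\VV=\{1,\dots,N\}$, $N\ge2$, and a set $\EE$ of $\nedge$ oriented edges with couplings $K_e>0$. We write $\matr E$ for the node-edge incidence matrix, $\matr K=\operatorname{diag}(K_e)$, and $\matr L=\matr E\matr K\matr E^\top$. Phase-locked states of the Kuramoto model and steady states of a lossless grid with fixed voltage magnitudes solve
\begin{align}
    \vec p=\vec F(\vec\theta):=\matr E\matr K\sin\vec\delta,
    \qquad \vec\delta=\matr E^\top\vec\theta .
    \label{eq:flow}
\end{align}
The injections $p_n$, which for oscillators are the natural frequencies minus their mean, sum to zero. The DC approximation replaces Eq.~\eqref{eq:flow} by $\vec p=\matr L\vec\theta$.

Let $d=N-1$, and let $\ncyc=\nedge-d$ be the number of independent cycles. We ground the last node, $\theta_N=0$, and describe a balanced injection vector by its first $d$ entries. Phases and injections then both range over $\mathbb R^d$, where $|\cdot|$ denotes Lebesgue measure. The phase-cohesive states of zero winding form the convex, centrally symmetric polytope
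\begin{align}
    Q(\gamma)=\{\vec\theta:\ |\delta_e|\le\gamma\text{ for all }e\in\EE\}=\gamma\,Q(1).
\end{align}
Throughout, the phase limit satisfies $0<\gamma\le\pi/2$. Other winding vectors are treated in Sec.~\ref{sec:winding}.

We compare two sets of injections,
\begin{align}
    &\mbox{phase-cohesive region:} & \RR(\gamma)&=\vec F\big(Q(\gamma)\big),\\
    &\mbox{DC region:} & \DD(s)&=\matr L\,Q(s)=\{\vec p:\ \PsiDC(\vec p)\le s\},
\end{align}
where $\PsiDC(\vec p)=\|\matr E^\top\matr L^+\vec p\|_\infty$ is the maximal DC loading. The test of Ref.~\cite{dorfler2013synchronization} accepts exactly the set $\DD(\sin\gamma)$.

The map $\vec F$ is known to be injective on $Q(\pi/2)$. Indeed, distinct points of this set satisfy
\begin{align}
    (\vec\theta-\vec\theta')^\top\big(\vec F(\vec\theta)-\vec F(\vec\theta')\big)
    =\sum_{e\in\EE}K_e(\delta_e-\delta_e')(\sin\delta_e-\sin\delta_e')>0 .
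    \label{eq:injective}
\end{align}
Hence every $\vec p\in\RR(\pi/2)$ has a well-defined true maximal loading $\Psi^*(\vec p)=\max_e|\sin\delta_e|$.

Finally, we define the \emph{gain} and the \emph{effective threshold},
\begin{align}
    G(\gamma)=\log\frac{|\RR(\gamma)|}{|\DD(\sin\gamma)|},
    \qquad
    \seff(\gamma)=e^{G(\gamma)/d}\sin\gamma .
\end{align}
The latter is the unique threshold for which $|\DD(\seff)|=|\RR(\gamma)|$.

\section{Spanning trees and volumes of injection regions}
\label{sec:trees}

This section collects the tools used below. For a spanning tree $T$, let $K_T=\prod_{e\in T}K_e$, and put $\tau=\sum_TK_T$ and $P_T=K_T/\tau$. By the matrix-tree theorem, $\tau$ is the determinant of the grounded Laplacian. By Kirchhoff's formula~\cite{lyons2016probability}, a tree drawn with probabilities $P_T$ contains the edge $e$ with probability
\begin{align}
    r_e:=\sum_{T\ni e}P_T=K_e\,(\matr E^\top\matr L^+\matr E)_{e,e}=1-\Pi_{e,e}.
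    \label{eq:kirchhoff}
\end{align}
Here $\Pi_{e,e}$ is a diagonal entry of the cycle projector $\matr\Pi_l=\eye-\matr K\matr E^\top\matr L^+\matr E$, and $\sum_er_e=d$. The differences $(\delta_e)_{e\in T}$ are linear coordinates on $\mathbb R^d$, which we call tree coordinates. Passing to them preserves volume, and so does a change of the grounded node.

Pr\'ekopa's theorem~\cite{prekopa1973} states that if $\phi(\vec x,\vec y)\ge0$ is log-concave, then so is $\vec x\mapsto\int\phi(\vec x,\vec y)\,\mathrm d\vec y$. We combine it with the fact that an even log-concave function is nonincreasing along every ray from the origin.

The following change of variables is the one used by Bronski and Ferguson~\cite{bronski2018volume}.

\begin{lem}[Volume formula]
\label{lem:volume}
Let $w_T=\prod_{e\in T}\cos\delta_e$ and $Z_T(\gamma)=\int_{Q(\gamma)}w_T\,\mathrm d\vec\theta$. Then $|\RR(\gamma)|=\sum_TK_TZ_T(\gamma)$ and $|\DD(s)|=\tau s^d|Q(1)|$. In particular,
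\begin{align}
    e^{G(\gamma)}=\sum_TP_T\,\frac{Z_T(\gamma)}{|Q(1)|\sin^d\gamma}.
    \label{eq:gain-trees}
\end{align}
\end{lem}

\begin{proof}
The Jacobian of $\vec F$ is the grounded Laplacian with weights $K_e\cos\delta_e$. On $Q(\gamma)$ its determinant is $\sum_TK_Tw_T\ge0$. Since $\vec F$ is injective there, integration gives the first formula. The linear map $\matr L$ has determinant $\tau$ in the same coordinates, which gives the second.
\end{proof}

Let $w$ be a smooth, even, positive weight on $Q(\gamma)$ with integral $Z$. We write $\langle\cdot\rangle$ for the mean under the density $w/Z$. The density of $\delta_e$ is defined at every $x$, including the end points, by the slice integral
\begin{align}
    \rho_e(x)=\frac1Z\int_{Q(\gamma)\cap\{\delta_e=x\}}w\,\frac{\mathrm dS}{|\nabla\delta_e|}.
\end{align}
In tree coordinates that include $\delta_e$, this is the integral of $w/Z$ over the other coordinates. Zero-dimensional slices carry the counting measure. The divergence theorem for the field $w\vec\theta$ gives
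\begin{align}
    d+\langle\vec\theta\cdot\nabla\log w\rangle=2\gamma\sum_{e\in\EE}\rho_e(\gamma).
    \label{eq:divergence}
\end{align}

\begin{lem}[Growth identity]
\label{lem:growth}
For $\gamma<\pi/2$ and the weight $w=w_T$,
\begin{align}
    \gamma\,\frac{Z_T'(\gamma)}{Z_T(\gamma)}
    =d-\sum_{e\in T}\langle\delta_e\tan\delta_e\rangle
    =2\gamma\sum_{e\in\EE}\rho_e(\gamma).
    \label{eq:growth}
\end{align}
In particular, $\gamma Z_T'(\gamma)$ is the outward flux of $w_T\vec\theta$ through the boundary of $Q(\gamma)$. Moreover, $Z_T(\gamma)/\gamma^d\to|Q(1)|$ as $\gamma\to0$.
\end{lem}

\begin{proof}
Rescaling gives $Z_T(\gamma)=\gamma^d\int_{Q(1)}\prod_{e\in T}\cos(\gamma\delta_e)\,\mathrm d\vec\theta$. This proves the limit and, after differentiation, the first equality. The second equality is Eq.~\eqref{eq:divergence}.
\end{proof}

\section{The DC test is conservative in volume}
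\label{sec:main}

We now compare the two regions. The DC test amounts to replacing the sine on $[-\gamma,\gamma]$ by its secant. Cycles make large phase differences rarer in $Q(\gamma)$ than small ones, and for small phase differences the sine is steeper than its secant. The next theorem makes this mechanism precise.

\begin{thm}[Volume comparison]
\label{thm:main}
For every connected network with positive couplings and every $0<\gamma\le\pi/2$,
\begin{align}
    |\RR(\gamma)|\ge|\DD(\sin\gamma)| .
    \label{eq:main}
\end{align}
On a tree, equality holds. If the network contains a cycle, then $G$ is positive and strictly increasing on $(0,\pi/2]$.
\end{thm}

\begin{proof}
Fix a spanning tree $T$, an edge $e\in T$ and $\gamma<\pi/2$, and use the weight $w_T$. Then $\rho_e(x)=h_e(x)\cos x$, where $Z_Th_e$ is obtained by integrating
\begin{align}
    \eye_{Q(\gamma)}\prod_{a\in T\setminus\{e\}}\cos\delta_a
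\end{align}
over all tree coordinates except $\delta_e$. This function is even and log-concave on $\mathbb R^d$. By Pr\'ekopa's theorem, $h_e$ is even and nonincreasing on $[0,\gamma]$.

The function $g(x)=x\tan x$ is strictly increasing on $[0,\gamma]$. Thus
\begin{align}
    \int_0^\gamma\!\!\int_0^\gamma\big(g(x)-g(y)\big)\big(h_e(x)-h_e(y)\big)\cos x\cos y\,\mathrm dx\,\mathrm dy\le0,
\end{align}
with equality only if $h_e$ is constant on $(0,\gamma)$. Expanding the product gives
\begin{align}
    \langle\delta_e\tan\delta_e\rangle
    \le\frac{\int_0^\gamma x\sin x\,\mathrm dx}{\int_0^\gamma\cos x\,\mathrm dx}
    =1-\gamma\cot\gamma .
\end{align}
Summing over $e\in T$ and using Eq.~\eqref{eq:growth}, we obtain
\begin{align}
    \frac{Z_T'(\gamma)}{Z_T(\gamma)}\ge d\cot\gamma .
    \label{eq:lower-ode}
\end{align}
Hence each fraction in Eq.~\eqref{eq:gain-trees} is nondecreasing in $\gamma$, and it tends to $1$ as $\gamma\to0$. This proves Eq.~\eqref{eq:main}, including $\gamma=\pi/2$ by continuity.

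If the network is a tree, $Q(\gamma)$ is a cube in tree coordinates. Then $Z_T=(2\sin\gamma)^d$ and $|Q(1)|=2^d$, so $G=0$.

Now let the network contain a cycle, and suppose that equality holds in Eq.~\eqref{eq:lower-ode} for some $T$ and $\gamma$. Then $h_e=1/(2\sin\gamma)$ on $(0,\gamma)$ for every $e\in T$. Since $Q(\gamma)$ is closed, $h_e$ is upper semicontinuous, and so $2\rho_e(\gamma)\ge\cot\gamma$. The last expression in Eq.~\eqref{eq:growth} then forces $\rho_a(\gamma)=0$ for every edge $a=(n,m)$ outside $T$.

Consider, up to a common shift, the phases $\theta_n=\gamma/2$, $\theta_m=-\gamma/2$ and $\theta_j=0$ elsewhere. At this point of $Q(\gamma)$, only the constraint $\delta_a\le\gamma$ is active. It therefore defines a facet, and $\rho_a(\gamma)>0$. This contradiction shows that Eq.~\eqref{eq:lower-ode} is always strict, which proves the last claim.
\end{proof}

Once Lemma~\ref{lem:volume} is available, the non-strict inequality~\eqref{eq:main} can also be deduced from Kanter's comparison of product measures on symmetric convex sets~\cite{kanter1977}, in the manner of Vaaler's bound on sections of a cube~\cite{vaaler1979}. The argument above also yields the equality case and the monotonicity needed in Sec.~\ref{sec:gain}.

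Theorem~\ref{thm:main} determines which of the two errors of the test prevails.

\begin{cor}[Wrong acceptances and wrong rejections]
\label{cor:errors}
With $\RR=\RR(\gamma)$ and $\DD=\DD(\sin\gamma)$,
\begin{align}
    |\DD\setminus\RR|\le e^{-G(\gamma)}\,|\RR\setminus\DD|\le|\RR\setminus\DD| .
\end{align}
\end{cor}

\begin{proof}
Since $G\ge0$, we have $|\DD|-|\DD\cap\RR|=e^{-G}|\RR|-|\DD\cap\RR|\le e^{-G}\big(|\RR|-|\DD\cap\RR|\big)$.
\end{proof}

Admitting states of nonzero winding can only shrink the wrongly accepted set and enlarge the wrongly rejected one. The next corollary gives the sign of the bias of the DC loading.

\begin{cor}[Stochastic dominance]
\label{cor:dominance}
Let $\vec p$ be uniformly distributed on $\RR(\gamma)$. Then, for all $s>0$ and $\lambda>0$,
\begin{align}
    \Prob\big[\Psi^*>s\big]&\le\Prob\big[\PsiDC>s\big],
    \label{eq:dominance}\\
    \Prob\big[\PsiDC\le\lambda\Psi^*\big]&\le\lambda^{d}\,e^{-G(\gamma)}\le\lambda^d .
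    \label{eq:tail}
\end{align}
\end{cor}

\begin{proof}
For $s\le\sin\gamma$, the event $\Psi^*\le s$ is the set $\RR(\arcsin s)$. The event $\PsiDC\le s$ is contained in $\DD(s)$, whose volume is no larger by Theorem~\ref{thm:main}. For $s>\sin\gamma$, the left side of Eq.~\eqref{eq:dominance} vanishes. Finally, $\PsiDC\le\lambda\Psi^*$ implies $\vec p\in\DD(\lambda\sin\gamma)$, and this set has volume $\lambda^de^{-G(\gamma)}|\RR(\gamma)|$.
\end{proof}

In this ensemble, the mean and all quantiles of the maximal DC loading are at least those of the true maximal loading. On any network with more than $1000$ nodes, the DC approximation underestimates the maximal loading by $1\%$ or more on a fraction of $\RR(\gamma)$ below $5\times10^{-5}$.

\section{Exponential gain in meshed networks}
\label{sec:gain}

For $\lambda=1$, Eq.~\eqref{eq:tail} bounds the probability of any underestimate by $e^{-G}$. We now show that $G$ grows linearly with the size of a well-meshed network. The first step is to quantify how cycles concentrate the phase differences. A phase difference that is uniform on $[-1,1]$, as on a tree, has variance $1/3$.

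\begin{lem}[Cycles reduce the variance]
\label{lem:variance}
Let the network contain a cycle and have maximal degree $\Delta$. Take the weight $w=1$ on $Q(1)$, and put $\beta_e=1-2\rho_e(1)$. Then $0\le\beta_e\le1$, and
\begin{align}
    \sum_{e\in\EE}\beta_e=\ncyc,
    \qquad
    \frac13-\langle\delta_e^2\rangle\ge\frac{\beta_e^2}{2\Delta^3}.
\end{align}
\end{lem}

\begin{proof}
By Pr\'ekopa's theorem, $\rho_e$ is even and nonincreasing on $[0,1]$. Hence $\rho_e(1)\le1/2$, on every connected graph. Equation~\eqref{eq:divergence} reads $\sum_e2\rho_e(1)=d$, which gives the sum rule.

For a connected graph $H$, let $v(H)$ be the volume of its polytope $Q(1)$, with $v=1$ for a single node. Let $H/a$ be the graph obtained by contracting the edge $a$ and merging parallel edges. If an end $j$ of $a$ has $k$ neighbors, then
\begin{align}
    v(H/a)\le\frac k2\,v(H).
    \label{eq:contraction}
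\end{align}
To see this, ground a node other than $j$ and project the polytope of $H$ along the $\theta_j$ axis. The image contains the polytope of $H/a$. It is covered by the images of the $k$ facets $\theta_j-\theta_i=1$, because $\theta_j$ can always be raised until one of them is reached. Each of these images has volume $\rho_{(j,i)}(1)\,v(H)\le v(H)/2$.

Now let $H$ be our network and $e=(n,m)$. We ground $m$, so that $\delta_e=\theta_n$. Take a point of $Q(1)$ with $\theta_n=1-t$, where $0\le t\le1$, and raise $\theta_n$ to $1$. The point stays in $Q(1)$ unless $n$ has a neighbor $j\ne m$ for which initially $\theta_n-\theta_j>1-t$. Let $\rho_{e,a}$ be the joint density of $\delta_e$ and $\theta_n-\theta_j$, where $a=(n,j)$, again defined by slice volumes. We have shown that
\begin{align}
    \rho_e(1-t)\le\rho_e(1)+\sum_{a=(n,j),\,j\ne m}\ \int_{1-t}^1\rho_{e,a}(1-t,y)\,\mathrm dy .
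\end{align}
The function $\rho_{e,a}$ is even and log-concave, so it is at most $\rho_{e,a}(0,0)=v(H/e/a)/v(H)$. Applying Eq.~\eqref{eq:contraction} at the node $m$ of $H$ and then at the node $j$ of $H/e$ bounds this ratio by $\Delta^2/4$. Therefore
\begin{align}
    2\rho_e(1-t)\le1-\beta_e+\frac{\Delta^3t}{2}.
    \label{eq:lipschitz}
\end{align}

The function $S(x)=\int_0^x(2\rho_e(y)-1)\,\mathrm dy$ is concave on $[0,1]$ and vanishes at both ends. Put $t_0=2\beta_e/\Delta^3$, which is at most $1/4$ because $\Delta\ge2$. Equation~\eqref{eq:lipschitz} gives
\begin{align}
    S(1-t_0)=\int_{1-t_0}^1\big(1-2\rho_e(y)\big)\,\mathrm dy
    \ge\beta_et_0-\frac{\Delta^3t_0^2}{4}=\frac{\beta_e^2}{\Delta^3}.
\end{align}
So the region under the graph of $S$ contains a triangle with base $[0,1]$ and height $\beta_e^2/\Delta^3$, whose centroid lies at some $x\ge1/2$. Integration by parts now yields $\frac13-\langle\delta_e^2\rangle=2\int_0^1xS(x)\,\mathrm dx\ge\beta_e^2/(2\Delta^3)$.
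\end{proof}

\begin{thm}[Lower bound on the gain]
\label{thm:gain}
For every connected network with positive couplings and maximal degree $\Delta$, and every $0<\gamma\le\pi/2$,
\begin{align}
    G(\gamma)\ge\mu^2\gamma^2d,
    \qquad\text{where}\qquad
    \mu=\frac{\ncyc^2}{2\Delta^3d\,\sum_{e\in\EE}(1-\Pi_{e,e})^{-1}}.
\end{align}
\end{thm}

\begin{proof}
We may assume that the network contains a cycle. All means are taken with $w=1$ on $Q(1)$. The Cauchy--Schwarz inequality gives $\ncyc^2\le\sum_er_e\beta_e^2\cdot\sum_er_e^{-1}$. With Lemma~\ref{lem:variance},
\begin{align}
    \sum_{e\in\EE}r_e\Big(\frac13-\langle\delta_e^2\rangle\Big)
    \ge\frac1{2\Delta^3}\sum_{e\in\EE}r_e\beta_e^2\ge\mu d .
    \label{eq:mu}
\end{align}
The middle expression is at most $d/16$, so $\mu\le1/16$.

Let $0<t\le1$. After rescaling, Eq.~\eqref{eq:gain-trees} expresses $e^{G(t)}$ as the mean of $\prod_{e\in T}[t\cos(t\delta_e)/\sin t]$ over both $T$ and $\vec\theta$. Jensen's inequality and Eq.~\eqref{eq:kirchhoff} give
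\begin{align}
    G(t)\ge\sum_{e\in\EE}r_e\Big(\log\frac t{\sin t}+\langle\log\cos(t\delta_e)\rangle\Big).
\end{align}
The Taylor coefficients of $\log(t/\sin t)$ and $-\log\cos y$ are nonnegative, and $-\log\cos1<5/8$. Hence $\log(t/\sin t)\ge t^2/6$, and $\log\cos y\ge-y^2/2-y^4/8$ for $|y|\le1$. Also $\langle\delta_e^4\rangle\le1/5$, because $\rho_e$ is nonincreasing on $[0,1]$. Together with Eq.~\eqref{eq:mu}, we find
\begin{align}
    G(t)\ge d\Big(\frac{\mu t^2}{2}-\frac{t^4}{40}\Big).
\end{align}
Choose $t=2\sqrt\mu\,\gamma\le\gamma/2<1$. Since $G$ is increasing and $\gamma^2<5/2$, it follows that
$G(\gamma)\ge G(t)\ge d\mu^2\gamma^2(2-2\gamma^2/5)\ge d\mu^2\gamma^2$.
\end{proof}

\begin{cor}[Underestimates are exponentially rare]
\label{cor:rare}
Suppose that all degrees are at most $\Delta$, that $\max_eK_e\le\nu\min_eK_e$, and that $\ncyc\ge\alpha d$ with $\alpha>0$. If $\vec p$ is uniformly distributed on $\RR(\gamma)$, then
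\begin{align}
    \Prob\big[\PsiDC\le\Psi^*\big]\le e^{-G(\gamma)}\le e^{-\mu_0^2\gamma^2(N-1)},
    \qquad
    \mu_0=\frac{\alpha^2}{2(1+\alpha)\nu\Delta^4}.
\end{align}
\end{cor}

\begin{proof}
By Eq.~\eqref{eq:kirchhoff}, $r_e/K_e$ is the effective resistance between the ends of $e=(n,m)$. Shorting all nodes except $n$ shows that it is at least $1/\sum_{a\ni n}K_a$. Thus $r_e\ge1/(\nu\Delta)$. Since $\nedge=\ncyc+d$, we get $\mu\ge\mu_0$. Now apply Eq.~\eqref{eq:tail} and Theorem~\ref{thm:gain}.
\end{proof}

The constant $\mu_0$ is small and has not been optimized, so the corollary is informative only for very large networks. The bound $\lambda^d$ in Eq.~\eqref{eq:tail} contains no such constant.

\section{An upper bound on the effective threshold}
\label{sec:upper}

We next ask how conservative the test can be. The estimate $w_T\le1$ gives $\seff\le\gamma$. We will replace the arc length $\gamma$ by the chord length $2\sin(\gamma/2)$, up to a very small factor. The proof applies the divergence theorem to a vector field that is constructed node by node along a spanning tree, in the spirit of Knothe's triangular maps~\cite{knothe1957}. The following lemma supplies one step of the construction.

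\begin{lem}[Velocity along one edge]
\label{lem:velocity}
Let $0<\gamma<\pi/2$, $b=(\gamma-\sin\gamma)/2$ and $A=\cos^2(\gamma/2)+\frac14b\tan b$. There is a Lipschitz function $U$ on $[-\gamma,\gamma]\times[-b,b]$ such that
\begin{enumerate}
    \item $|x+y-U(x,y)|\le b$ for all $x$ and $y$,
    \item $U(x,y)\cos x-A\sin x$ is nonincreasing in $x$ for each $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Define $U$ by
\begin{align}
    U(x,y)\cos x=A\sin x+\min_{-\gamma\le l\le x}\big[(l+y+b)\cos l-A\sin l\big].
\end{align}
This function is Lipschitz and has the second property. The choice $l=x$ shows that $U\le x+y+b$. To obtain $U\ge x+y-b$, it suffices to show that
\begin{align}
    \frac{(x+y-b)\cos x-(l+y+b)\cos l}{\sin x-\sin l}\le A
    \qquad\text{for }-\gamma\le l<x\le\gamma .
    \label{eq:interval}
\end{align}
Write $x=u+t$ and $l=u-t$, so that $0<t\le\gamma$ and $|u|<\gamma$. By the addition theorems, the left side equals
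\begin{align}
    (t-b)\cot t-(u+y)\tan u .
\end{align}
The concave function $t-\cos^2(\gamma/2)\tan t$ on $[0,\pi/2)$ has its maximum at $t=\gamma/2$, with value $b$. Hence $(t-b)\cot t\le\cos^2(\gamma/2)$. Further, $-(u+y)\tan u\le(b-|u|)\tan|u|$. This is negative for $|u|>b$. For $|u|\le b$, it is at most $(b-|u|)\,|u|\tan(b)/b\le\frac14b\tan b$. Adding the two bounds proves Eq.~\eqref{eq:interval}.
\end{proof}

\begin{thm}[Range of the effective threshold]
\label{thm:upper}
For every connected network with positive couplings and every $0<\gamma\le\pi/2$,
\begin{align}
    \sin\gamma\le\seff(\gamma)\le2\sin(\gamma/2)\,e^{\gamma^6/2000}.
    \label{eq:range}
\end{align}
The lower bound is attained exactly by trees. For every $s<2\sin(\gamma/2)$, there is a network with $\seff(\gamma)>s$.
\end{thm}

\begin{proof}
The claims about the lower bound are Theorem~\ref{thm:main}. For the upper bound, fix $\gamma<\pi/2$ and a spanning tree $T$, rooted at the grounded node. Let $\bar n$ be the parent of a node $n\ne N$, and use the tree coordinates $x_n=\theta_n-\theta_{\bar n}$. Starting from $Y_N=0$ and moving away from the root, define
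\begin{align}
    V_n=U(x_n,Y_{\bar n}),
    \qquad
    Y_n=Y_{\bar n}+x_n-V_n .
\end{align}
By the first property in Lemma~\ref{lem:velocity} and induction, $|Y_n|\le b$ for all $n$. Thus $\vec V=(V_n)_{n\ne N}$ is a well-defined Lipschitz vector field on $Q(\gamma)$, written in tree coordinates.

The value $Y_{\bar n}$ does not depend on $x_n$. The second property in Lemma~\ref{lem:velocity} therefore gives, almost everywhere,
\begin{align}
    \operatorname{div}(w_T\vec V)
    =\sum_{n\ne N}\frac{w_T}{\cos x_n}\,\frac{\partial}{\partial x_n}\big[U(x_n,Y_{\bar n})\cos x_n\big]
    \le A\,d\,w_T .
    \label{eq:div-bound}
\end{align}
Summing $V_n=x_n-Y_n+Y_{\bar n}$ along a path from the root shows that the field moves the phase $\theta_n$ with velocity $\theta_n-Y_n$. Consider a facet $\theta_n-\theta_m=\gamma$, whose edge need not belong to $T$. There the field increases $\theta_n-\theta_m$ at the rate
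\begin{align}
    \gamma-Y_n+Y_m\ge\gamma-2b=\sin\gamma ,
\end{align}
while the radial field $\vec\theta$ does so at the rate $\gamma$. By Lemma~\ref{lem:growth}, the outward flux of $w_T\vec V$ is thus at least $Z_T'(\gamma)\sin\gamma$. By Eq.~\eqref{eq:div-bound}, it is at most $A\,d\,Z_T(\gamma)$. Hence
\begin{align}
    \frac1d\,\frac{Z_T'(\gamma)}{Z_T(\gamma)}\le\frac12\cot\frac\gamma2+\frac{b\tan b}{4\sin\gamma}.
\end{align}
We have $b\le\gamma^3/12$ and $\sin\gamma\ge2\gamma/\pi$. Also $b<0.286$, so that $\tan b\le1.03\,b$. The last term is therefore at most $1.03\pi\gamma^5/1152<0.003\,\gamma^5$. Integrating and using the limit in Lemma~\ref{lem:growth} yields
\begin{align}
    Z_T(\gamma)\le|Q(1)|\,\Big[2\sin(\gamma/2)\,e^{\gamma^6/2000}\Big]^d,
\end{align}
which extends to $\gamma=\pi/2$ by continuity. Since $\seff^d=\sum_TP_TZ_T/|Q(1)|$, the upper bound follows.

For the last claim, take the complete graph with coupling $1$ on the edges at node $N$ and coupling $\varepsilon$ on all others. Splitting $Q(1)$ according to the node with the smallest phase gives $N$ pieces of unit volume, so $|Q(1)|=N$. As $\varepsilon\to0$, the probabilities $P_T$ concentrate on the star with center $N$. Because $Q(\gamma)$ contains the cube $[-\gamma/2,\gamma/2]^d$, this star has $Z_T\ge[2\sin(\gamma/2)]^d$. Thus $\lim_{\varepsilon\to0}\seff\ge2\sin(\gamma/2)\,N^{-1/d}$, which exceeds $s$ for large $N$.
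\end{proof}

The factor $e^{\gamma^6/2000}$ is below $1.008$ for all $\gamma\le\pi/2$. We have not determined whether it can be removed.

For a limit of $30^\circ$, the effective threshold exceeds $\sin\gamma$ by less than $3.6\%$ on every network. For $\gamma=\pi/2$, we obtain $1\le\seff<1.425$, and the supremum over all networks is at least $\sqrt2$. This is the volume version of the conjecture in Ref.~\cite{dorfler2013synchronization} that the correct threshold is close to one, for phase-cohesive states of zero winding.

\section{Nonzero winding vectors}
\label{sec:winding}

Meshed networks also have states whose phase differences sum to nonzero multiples of $2\pi$ around cycles~\cite{manik2017cycle,jafarpour2022flow}. Reference~\cite{bacic2026linear} singles out the branch of zero winding on physical grounds. We now show that no other branch serves a larger volume of injections.

Let the columns of $\matr C$ be the fundamental cycles of a spanning tree, and define
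\begin{align}
    \RR_{\vec z}(\gamma)=\big\{\matr E\matr K\sin\vec\delta:\ \vec\delta\in[-\gamma,\gamma]^{\nedge},\ \matr C^\top\vec\delta=2\pi\vec z\big\}.
\end{align}
For an integer vector $\vec z$, these are the injections that have a phase-cohesive state with winding vector $\vec z$. In particular, $\RR_{\vec0}=\RR$. The definition also makes sense for real $\vec z$.

\begin{thm}[Zero winding has maximal volume]
\label{thm:winding}
For every connected network with positive couplings and every $0<\gamma\le\pi/2$, the function $\vec z\mapsto|\RR_{\vec z}(\gamma)|$ is even and log-concave on $\mathbb R^{\ncyc}$. Hence, for every $\vec z$,
\begin{align}
    |\RR_{\vec0}(\gamma)|\ge|\RR_{\vec z}(\gamma)|\ge|\RR_{2\vec z}(\gamma)|\ge\cdots .
\end{align}
\end{thm}

\begin{proof}
The solutions of $\matr C^\top\vec\delta=2\pi\vec z$ are $\vec\delta=\matr E^\top\vec\theta+2\pi\matr C(\matr C^\top\matr C)^{-1}\vec z$ with $\vec\theta\in\mathbb R^d$. For fixed $\vec z$, the injectivity argument~\eqref{eq:injective} is unchanged. As in Lemma~\ref{lem:volume},
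\begin{align}
    |\RR_{\vec z}(\gamma)|=\int_{\mathbb R^d}\eye_{\{\|\vec\delta\|_\infty\le\gamma\}}\,\det\matr J(\vec\delta)\,\mathrm d\vec\theta,
\end{align}
where $\matr J(\vec\delta)$ is the grounded Laplacian with weights $K_e\cos\delta_e$. The cosine is concave and nonnegative on $[-\gamma,\gamma]$. For $\vec\delta,\vec\delta'$ in the cube and $0\le t\le1$, this gives
\begin{align}
    \matr J\big(t\vec\delta+(1-t)\vec\delta'\big)\succeq t\matr J(\vec\delta)+(1-t)\matr J(\vec\delta')\succeq0 .
\end{align}
On positive semidefinite matrices, the determinant is monotone and log-concave. The integrand is therefore even and log-concave in $\vec\delta$, and so jointly in $(\vec\theta,\vec z)$. Pr\'ekopa's theorem completes the proof.
\end{proof}

\section{Analytical examples}
\label{sec:examples}

We close with three examples. The first evaluates the gain, and the other two mark the limits of the results.

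On a ring, $Z_T$ is the same for all spanning trees, so $G$ does not depend on the couplings. Equation~\eqref{eq:gain-trees} becomes
\begin{align}
    e^{G(\gamma)}=\frac{\Prob\big[|X_1+\dots+X_d|\le\gamma\big]}{\Prob\big[|W_1+\dots+W_d|\le\gamma\big]},
\end{align}
where the $X_i$ are independent with density proportional to $\cos x$ on $[-\gamma,\gamma]$, and the $W_i$ are independent and uniform on this interval. For the triangle, direct integration gives $e^G=(2+\gamma/\sin\gamma)/3$, which is about $1.19$ at $\gamma=\pi/2$. For long rings, the local central limit theorem gives the ratio of the standard deviations,
\begin{align}
    \lim_{N\to\infty}e^{G(\gamma)}=\frac{\gamma}{\sqrt{3(\gamma^2-2+2\gamma\cot\gamma)}},
\end{align}
which is about $1.33$ at $\gamma=\pi/2$. The gain of a ring thus stays bounded, and an exponential volume ratio needs an assumption on the number of cycles.

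The second example shows that Theorem~\ref{thm:main} is not an approximate inclusion. We start from a ring counterexample of the type given in the supplement of Ref.~\cite{dorfler2013synchronization}. On a cyclically oriented pentagon with unit couplings, let $s=\sin\gamma$ and
\begin{align}
    \vec f=(s,\,s,\,-s,\,-s/2,\,-s/2)^\top,\qquad\vec p=\matr E\vec f .
\end{align}
The entries of $\vec f$ sum to zero, so $\vec f$ is the DC flow and $\vec p\in\DD(s)$. Adding a nonzero loop flow overloads the first or the third edge. The flow $\vec f$ itself has the phase sum $\gamma-2\arcsin(s/2)$, which lies strictly between $0$ and $2\pi$. Hence $\vec p$ has no phase-cohesive state of any winding. The feasible injections form a compact set, and $\DD(s)$ is a convex body, so the feasible fraction $q$ of $\DD(s)$ is less than one.

Now join $k$ such pentagons into a chain at distinct cut nodes. A balanced injection vector of the chain corresponds linearly and bijectively to $k$ balanced injection vectors of the pentagons, and both flow problems decouple. The feasible fraction of the DC region is then $q^k$. At the same time, Corollary~\ref{cor:rare} applies with $\Delta=4$, $\nu=1$ and $\alpha=1/4$. On these networks, the wrongly accepted set is exponentially small compared with the phase-cohesive region, yet it fills all but an exponentially small fraction of the accepted region. Whether it is thin, as conjectured in Ref.~\cite{dorfler2013synchronization}, depends on the reference set.

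The third example shows that the common phase limit cannot be dropped. Give the edges of a triangle the limits $\gamma,\gamma,\varepsilon$, and use the DC limits $\sin\gamma,\sin\gamma,\sin\varepsilon$. Let first the coupling of the third edge and then $\varepsilon$ tend to zero. Only one spanning tree survives in the change of variables of Lemma~\ref{lem:volume}. The ratio of the nonlinear to the linear volume tends to $\int_{-\gamma}^\gamma\cos^2x\,\mathrm dx\big/\int_{-\gamma}^\gamma\cos x\,\mathrm dx$, which is less than one.

\section{Conclusion}

For a phase limit $\gamma\le\pi/2$ common to all edges, the DC test accepts no more volume than the phase-cohesive region of a lossless network, and strictly less as soon as there is a cycle. Under the uniform distribution on the zero-winding region, the maximal DC loading is therefore biased upward, or unbiased on a tree. The threshold that equalizes the two volumes ranges from $\sin\gamma$ to the chord length $2\sin(\gamma/2)$, the latter up to a factor below $1.008$.

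These statements complement certificates for individual injections, such as those of Ref.~\cite{bacic2026linear}, and the pentagon chains show that they cannot replace them. Our proofs use Lebesgue measure on the full space of balanced injections. They do not cover Gaussian injections or networks in which some injections are held fixed.

\end{document}
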